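# On the Existence and Complexity of Equilibria in Personalized Federated Reinforcement Learning with Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated temporal-difference (TD) learning, $N$ agents in different environments train $d$ shared features and one private head each. Existing analyses measure the distance to an equilibrium of these coupled updates. We ask whether an equilibrium that uses all $d$ features exists, and find that the answer depends on parity. Let $m$ be the smaller of the number of agents and the number of states, and let $d<m$. For arbitrary irreducible transition kernels and almost all rewards, there are at least $\binom{\lfloor m/2\rfloor}{\lfloor d/2\rfloor}$ such equilibria, unless $d$ is odd and $m$ is even. In that case there may be none. With three or more states, these counts are attained on open sets of instances at every discount factor. The existence guarantee extends to on-policy control. We then show that equilibria are intractable even with one feature, known models and rapidly mixing chains. With an even number of states, deciding whether one exists is NP-hard. With an odd number, where a root is guaranteed, approximating it to inverse-polynomial accuracy is PPAD-hard.

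## 1 Introduction

Federated reinforcement learning lets agents pool what they learn while keeping their trajectories private. When their environments differ, one value function cannot serve them all. Xiong et al. (2025) therefore proposed PFedTD-Rep, in which a server maintains a feature matrix $\Phi$ and agent $i$ fits its own head $\theta^i$. Their analysis bounds the distance from the iterates to a root $(\Phi^*,\{\theta^{i,*}\})$ of the mean updates.

With fixed features, the TD root is the unique solution of a linear system (Tsitsiklis & Van Roy, 1997). With learned features the equations are cubic, and in general they are not the stationarity conditions of any loss. They always have the useless solution in which all parameters vanish. This leads to our first question.

> *Does personalized federated TD learning have an equilibrium that uses all of its features?*

If all agents share one kernel, the equilibria are invariant subspaces of a single matrix (Le Lan et al., 2023), so linear algebra both counts and computes them. This description is lost when the kernels differ, which raises a second question.

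> *When an equilibrium is guaranteed, can any algorithm find it efficiently?*

**Table 1.** Equilibria of on-policy TD learning with linear heads.

| Work | Features | Kernels | Existence | Computation |
|---|---|---|---|---|
| Tsitsiklis & Van Roy (1997) | Fixed | One | Unique root | Linear system |
| Le Lan et al. (2023) | Learned | One | Invariant subspaces | Eigenproblem |
| Xiong et al. (2025) | Learned | Heterogeneous | Presupposed | Two-timescale TD |
| Wang et al. (2026) | Learned | Heterogeneous | Exact low rank assumed | Single-timescale TD |
| **This paper** | Learned | Heterogeneous | **Sharp count** | **NP-hard / PPAD-hard** |

Our contributions are as follows.

- **A parity law.** We determine the least generic number of equilibria for every width, number of agents and state space with at least three states (Theorems 4.1 and 4.2). For example, with one feature and many states, an odd number of agents always has an equilibrium for generic rewards. An even number may have none.
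- **Hardness.** With one feature, existence is NP-hard to decide in the even case, and a root is PPAD-hard to find in the odd case (Theorem 4.5). The hardness needs both heterogeneity and non-reversibility.
- **Control.** The existence guarantee holds for SARSA with exploratory policies, with no bound on the Lipschitz constant of policy improvement (Theorem 5.1).

Appendix A discusses related work. All proofs are in Appendices B and C.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. "Almost all" refers to Lebesgue measure.

### 2.1 Preliminaries: TD Learning with Shared Representations

There are $n$ states and $N$ agents, and the discount factor is $\gamma\in(0,1)$. Under its policy, agent $i$ has an irreducible kernel $P^i$ and a mean reward vector $r^i\in\mathbb R^n$. Let $D^i$ be the diagonal matrix of its stationary distribution, and put
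$$A^i=D^i(I-\gamma P^i),\qquad b^i=D^ir^i .$$
Since $P^i$ is nonexpansive in the $D^i$-weighted norm,
$$x^\top A^ix\ge(1-\gamma)\,x^\top D^ix\qquad\text{for all }x. \tag{1}$$
Let $b$ and $V$ be the $n\times N$ matrices whose columns are $b^i$ and the true values $(A^i)^{-1}b^i$.

Agent $i$ estimates its values by $\Phi\theta^i$, where $\Phi\in\mathbb R^{n\times d}$. Collect the heads in $\Theta\in\mathbb R^{d\times N}$. For a matrix $X$ with columns $x^i$, let $E(X)$ be the matrix of mean TD errors, with columns $b^i-A^ix^i$. In steady state, PFedTD-Rep moves the heads along $\Phi^\top E(\Phi\Theta)$ and the features along $N^{-1}E(\Phi\Theta)\Theta^\top$. A **root** is a pair satisfying
$$\Phi^\top E(\Phi\Theta)=0,\qquad E(\Phi\Theta)\Theta^\top=0. \tag{2}$$

If $\Phi$ has full column rank, the first equation determines the heads $y^i(\Phi)=(\Phi^\top A^i\Phi)^{-1}\Phi^\top b^i$. The slow timescale then follows
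$$\dot\Phi=\bar h(\Phi):=\frac1N\sum_{i=1}^N\big(b^i-A^i\Phi\, y^i(\Phi)\big)\,y^i(\Phi)^\top . \tag{3}$$

### 2.2 Equilibria That Use All Features

A change of feature basis maps roots to roots, so we count the value estimates $X=\Phi\Theta$.

**Definition 2.1.** An *equilibrium* is a matrix $X\in\mathbb R^{n\times N}$ with $X^\top E(X)=0$ and $E(X)X^\top=0$.

The equilibria of rank $d$ are exactly the rank-$d$ products $\Phi\Theta$ of roots. Those of smaller rank, such as $X=0$, leave some features unused. Throughout, $m=\min\{n,N\}$ and $1\le d<m$. Define
$$\chi(m,d)=\begin{cases}0,& m\text{ even and }d\text{ odd},\\[2pt] \dbinom{\lfloor m/2\rfloor}{\lfloor d/2\rfloor},&\text{otherwise.}\end{cases}$$

**Remark 2.2.** Equation (12) of Xiong et al. (2025) asks each agent's feature update to vanish separately. That forces every agent with a nonzero head to be represented exactly. Condition (2) is the weaker requirement that the server's average vanish.

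Their algorithm also normalizes $\Phi$ and clips the heads. Rescaling $\Phi$ creates no new mean-field roots, because $E\Theta^\top=\lambda\Phi$ and $\Phi^\top E=0$ imply $\lambda=0$ when $\Phi\neq0$. Clipping does not appear in their root equations, and we omit it too.

## 3 The Mean Update as a Vector Field

### 3.1 Reduction to a Grassmannian

Definition 2.1 is symmetric under transposition. In this subsection, transpose $X$, $E$, $b$ and $V$ if $N<n$, so that they have $m$ rows and $\bar m=\max\{n,N\}$ columns. In either orientation $E(X)=b-\mathcal AX$, where $\mathcal A$ is linear and $\langle X,\mathcal AX\rangle>0$ for $X\ne0$.

Let $\mathrm{Gr}$ be the compact manifold of rank-$d$ orthogonal projectors on $\mathbb R^m$. Its tangent vectors at $\Pi$ are the matrices $L+L^\top$ with $L=(I-\Pi)L\Pi$. We identify such a vector with $L$.

**Lemma 3.1.** *For each $\Pi\in\mathrm{Gr}$ there is a unique $X_\Pi$ with $\Pi X_\Pi=X_\Pi$ and $\Pi E(X_\Pi)=0$. The formula*
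$$\xi(\Pi)=E(X_\Pi)X_\Pi^\top$$
*defines a smooth vector field on $\mathrm{Gr}$. The map $\Pi\mapsto X_\Pi$ is a bijection from the zeros of $\xi$ with $\operatorname{rank}X_\Pi=d$ onto the rank-$d$ equilibria.*

A zero is *nondegenerate* if the derivative of $\xi$ there is invertible.

**Lemma 3.2.** *Fix the kernels. For almost all rewards, every zero of $\xi$ is nondegenerate and has $\operatorname{rank}X_\Pi=d$.*

The next lemma is a form of the invariant-subspace description of Le Lan et al. (2023), with nondegeneracy added. It is stated in the original $n\times N$ orientation.

**Lemma 3.3.** *Suppose that $A^i=A$ for all $i$, and that $V$ consists of a full-rank block $V_0\in\mathbb R^{n\times m}$ followed by $N-m$ zero columns. Suppose also that $G=V_0^\top AV_0$ has distinct eigenvalues. Then the zeros of $\xi$ correspond bijectively to the $d$-dimensional real invariant subspaces of $G^\top$. Each zero is nondegenerate and has $\operatorname{rank}X_\Pi=d$.*

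### 3.2 Fields Generated by Heterogeneous Agents

Put $\rho=1-\gamma$ and $\Lambda=\operatorname{diag}(\rho,1,\dots,1)$. Let $O$ be the Householder reflection that takes the first basis vector to $\mathbf 1/\sqrt n$. It is rational when $n$ is a perfect square.

For a skew-symmetric $\Omega$ with zero first row and $\|\Omega\|\le\gamma/(2n)$, define
$$P_\Omega=\tfrac1n\mathbf 1\mathbf 1^\top-\gamma^{-1}O\Omega O^\top,\qquad\text{so that}\qquad A=\tfrac1nO(\Lambda+\Omega)O^\top. \tag{4}$$
This kernel is doubly stochastic, and its entries lie in $[\frac1{2n},\frac3{2n}]$. In particular, it mixes in a constant number of steps. An instance is **standard** if all its kernels have this form.

Now let $d=1$, and write the feature vector as $\phi=Ow$ with $w=(u,x)\in\mathbb R\times\mathbb R^{n-1}$. Call a cubic map $C=(C_u,C_x)$ **admissible** if
$$\begin{aligned}C_u&=(\|x\|^2-\rho u^2)\,a^\top x-u\,x^\top Mx,\\ C_x&=u(\rho u^2-\|x\|^2)\,a+u^2Mx+K(w)x.\end{aligned} \tag{5}$$
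Here $a$ is any vector, $M$ is any matrix, and $K(w)$ is any skew-symmetric matrix whose entries are quadratic forms in $w$.

**Lemma 3.4.** *Fix a rational $\gamma\in(0,1)$, and put $F(w)=Nn\,(w^\top\Lambda w)^2\,O^\top\bar h(Ow)$.*

*(a) For every standard instance, $F$ is admissible.*

*(b) Let $n$ be a perfect square and let $C$ be admissible with rational $a,M,K$. One can compute in polynomial time a rational standard instance and a number $\kappa>0$ such that $F=\kappa C$. The instance has $N\ge n$, and its reward vectors lie in $[-1,1]^n$ and span $\mathbb R^n$. Moreover, $1/\kappa$ is polynomially bounded in $n$ and the largest absolute coefficient of $a,M,K$.*

## 4 Existence and Complexity of Equilibria

### 4.1 Main Results

**Theorem 4.1 (Existence).** *Fix arbitrary irreducible kernels $P^1,\dots,P^N$.*

*(a) If $\chi(m,d)>0$, then for all rewards there is an equilibrium with $\operatorname{rank}X\le d$ and $\operatorname{rank}E(X)\le m-d$.*

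*(b) For almost all rewards, the number of rank-$d$ equilibria equals $\chi(m,d)+2j$ for some integer $j\ge0$.*

*(c) If all the kernels are reversible, this number is at least $\binom md$ for almost all rewards.*

**Theorem 4.2 (Sharpness).** *For every $n\ge3$, $N\ge2$ and $\gamma\in(0,1)$, there is a nonempty open set of instances $(P^i,r^i)_{i\le N}$ that have exactly $\chi(m,d)$ equilibria of rank $d$, simultaneously for all $1\le d<m$.*

The restriction $n\ge3$ is necessary, since irreducible two-state chains are reversible.

**Corollary 4.3 (Parity law).** *Let $n\ge3$. A rank-$d$ equilibrium exists for all irreducible kernels and almost all rewards if and only if $d$ is even or $\min\{n,N\}$ is odd.*

*If $N\ge n$, $n$ is even and $d$ is odd, then on a nonempty open set of instances no root has a full-rank $\Phi$. On these instances no solution of (3) converges.*

**Remark 4.4.** The analysis of Xiong et al. (2025) uses the uniquely determined heads $y^i(\Phi^*)$, so it needs a root with full-rank $\Phi^*$. The corollary shows that ergodicity and Lipschitz continuity do not provide one.

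For $d=1$, call $\phi$ an **$\varepsilon$-root** if $1\le\|\phi\|\le2$ and $\|\bar h(\phi)\|\le\varepsilon$. Because $\phi^\top\bar h(\phi)=0$, the hairy ball theorem gives an exact root whenever $n$ is odd.

**Theorem 4.5 (Complexity).** *Fix a rational $\gamma\in(0,1)$. Consider rational standard instances with $d=1$, $N\ge n$ and rewards in $[-1,1]$.*

*(a) For even $n$, deciding whether a rank-one equilibrium exists is NP-hard.*

*(b) For odd $n$, finding an $\varepsilon$-root is PPAD-hard, even when $1/\varepsilon$ is polynomially bounded in the input length.*

**Remark 4.6.** Trajectories can be simulated from the model. Consider any learning algorithm with polynomial-time rounds whose normalized output satisfies
$$\mathbb E\|\bar h(\phi_T)\|\le \mathrm{poly}(n,N)\,T^{-c}$$
on all these instances, for some $c>0$. It would solve every PPAD problem in randomized polynomial time. The obstruction is therefore independent of step sizes, timescales and communication.

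Both heterogeneity and non-reversibility are needed. With a common kernel, the roots are the real eigenvectors of $A^{-1}bb^\top$. With reversible kernels, $\bar h$ is the gradient of
$$\frac1{2N}\sum_i\frac{(\phi^\top b^i)^2}{\phi^\top A^i\phi}.$$
Gradient ascent on the sphere then finds an $\varepsilon$-root in a number of steps polynomial in $1/\varepsilon$ and the inverse of the smallest stationary probability.

### 4.2 Intuitions and Proof Sketch

The number $\chi(m,d)$ is the Euler characteristic of $\mathrm{Gr}$. By the Poincaré–Hopf theorem it is the signed count of the zeros of $\xi$, whatever the kernels are. The Grassmannian must be placed on the shorter side of $X$. On the longer side, zeros with unused features can survive every perturbation of the rewards and absorb the signed count. This is why the number of agents enters the answer.

For sharpness, we make the matrix $G$ of Lemma 3.3 have as few real eigenvalues as possible. The Markov structure imposes the constraint $(A-A^\top)\mathbf 1=0$, which a non-normal $4\times4$ block lets us satisfy.

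For hardness, each agent contributes a rotation of the feature vector, at a speed equal to the square of its head. Sums of these rotations can impose a network of equations $p_j^3=\ell_j(p)$ with $\ell_j$ affine. Repeated cube roots approximate the sign function, so the network can simulate logic gates.

### 4.3 A Small Example

Place three states on a cycle, as in Le Lan et al. (2023). Two agents each step clockwise with probability $2/3$ and counterclockwise otherwise. Their rewards at state $s$ are $\cos(2\pi s/3)$ and $\sin(2\pi s/3)$. Then $G$ is a scaled rotation with non-real eigenvalues. By Lemma 3.3, every one-feature root predicts zero at every state.

Now add a third agent with any irreducible kernel and any nonzero long-run average reward. The matrix $b=E(0)$ then has rank three. The equilibrium of Theorem 4.1(a) has $\operatorname{rank}E(X)\le2$, so it is nonzero.

## 5 Application to Control Problems

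Index the rows of $X$ by state–action pairs, so that $n=|\mathcal S||\mathcal A|$ for state and action sets $\mathcal S$ and $\mathcal A$. Agent $i$ follows the policy $\Gamma(x^i)$ computed from its current Q-estimate. Assume that $\Gamma$ is locally Lipschitz and gives every action probability at least $p_0>0$. A softmax of any temperature, mixed with the uniform policy, is an example.

Assume also that each environment is irreducible under such policies. Let $P^i_\pi$ be the state–action kernel under $\pi$, and let $D^i_\pi$ be the diagonal matrix of its stationary distribution. The mean SARSA error $E(X)$ has columns
$$e^i=D^i_{\Gamma(x^i)}\big(r^i+\gamma P^i_{\Gamma(x^i)}x^i-x^i\big). \tag{6}$$
Equilibria are defined as in Definition 2.1. The features need no longer determine the heads uniquely.

**Theorem 5.1.** *If $\chi(m,d)>0$, then Theorem 4.1(a) holds for (6). For almost all rewards there is an equilibrium of rank exactly $d$.*

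**Limitations and open problems.** Our equilibria are not guaranteed to be stable or accurate. The negative results concern value matrices of rank greater than $d$. If $V$ has rank exactly $d$, then $V$ itself is an equilibrium. Hardness is proved only for one feature, and we leave open the complexity at each fixed $d\ge2$. The control theorem does not cover general off-policy Q-learning, where the analogue of (1) fails.

## Appendix A. Related Work

**Personalized federated TD learning.** The algorithm and its root equations come from Xiong et al. (2025). Wang et al. (2026) study an average-reward version under the assumption that the agents' true parameters span a subspace of exactly the learned dimension. Labbi et al. (2026) treat personalized linear stochastic approximation, which covers TD with fixed features. Existence is not at issue in these last two settings.

**TD with learned features.** The closest work is Le Lan et al. (2023). For one kernel and several rewards, they relate critical representations to real invariant subspaces. They also observe that complex eigenvalues can rule out the desired subspace and make the features rotate. In that setting, parity reflects the fact that non-real eigenvalues come in pairs. We show that the same count survives arbitrary heterogeneity, and that Markov chains attain it. Ollivier (2018) identifies TD as a gradient method for reversible chains, which underlies Theorem 4.1(c). Brandfonbrener & Bruna (2020) and Tang & Munos (2023) study the role of reversibility further.

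**Topological existence proofs.** For control with fixed features, de Farias & Van Roy (2000) obtain fixed points from Brouwer's theorem. Relaxing to a Grassmannian and then excluding rank loss generically is the strategy of Duffie & Shafer (1985) for incomplete markets. Counting equilibria by index goes back to Dierker (1972). Cartwright & Sturmfels (2013) prove a related parity statement for real eigenvectors of tensors.

**Counting and complexity.** For weighted low-rank approximation, Ottaviani et al. (2014) count complex critical points, and Gillis & Glineur (2011) prove that global minimization is NP-hard. Theorem 4.5 concerns finding any stationary point. Goldberg & Hollender (2021) prove PPAD-completeness of the hairy ball problem for fields given by circuits. Our reduction must use the restricted cubic fields that TD generates. Lemma 3.4 plays the role that the Sonnenschein–Mantel–Debreu theorem plays for markets (Debreu, 1974).

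## Appendix B. Proofs of Lemmas in Section 3

We use the following standard facts (Milnor, 1965; Milnor & Stasheff, 1974; Hirsch, 1976).

- **(T1) Poincaré–Hopf.** On a compact manifold without boundary, a vector field with only nondegenerate zeros has finitely many. Their indices are $\pm1$ and sum to the Euler characteristic. On a compact manifold with boundary and nonzero Euler characteristic, every continuous field that points outward along the boundary has a zero. Orientability is not required.
- **(T2) Grassmannians.** The Poincaré polynomial of $\mathrm{Gr}$ over $\mathbb Z/2$ is the Gaussian binomial coefficient $\binom md_q$. Its value at $q=-1$ is the Euler characteristic, which equals $\chi(m,d)$. By the Morse inequalities, a Morse function on $\mathrm{Gr}$ has at least $\binom md$ critical points.
- **(T3) Parametric transversality.** If a smooth family of vector fields is transverse to the zero section on an open set of (point, parameter) pairs, then for almost every parameter its zeros in that set are nondegenerate.

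### B.1 Proof of Lemma 3.1

On the space $\{X:\Pi X=X\}$, the operator $X\mapsto\Pi\mathcal AX$ has a positive definite quadratic form. It is therefore invertible, and $X_\Pi$ is unique and smooth in $\Pi$ and the data. The two defining equations give $\xi=(I-\Pi)\xi\Pi$, so $\xi$ is a tangent vector.

They also give $X_\Pi^\top E(X_\Pi)=0$, so every zero of $\xi$ yields an equilibrium. Conversely, let $X$ be a rank-$d$ equilibrium. The projector $\Pi$ onto its column space is the only element of $\mathrm{Gr}$ that fixes $X$. It satisfies $\Pi E(X)=0$, so $X=X_\Pi$ and $\xi(\Pi)=0$. ∎

### B.2 Proof of Lemma 3.2

**Full rank.** Let $\mathcal Z_k$ be the set of triples $(\Pi,X,E)$ with
$$\Pi X=X,\qquad \Pi E=0,\qquad EX^\top=0 \tag{7}$$
and $\operatorname{rank}X=k$. Here $E$ is a free matrix.

This set is an iterated smooth fibre bundle. Choosing $\Pi$ takes $d(m-d)$ parameters. Choosing $X$ then takes $k(d+\bar m-k)$, and choosing $E$ takes $(m-d)(\bar m-k)$. With $j=d-k$, the total is
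$$\dim\mathcal Z_k=m\bar m-j(\bar m-m+j).$$
Since $\bar m\ge m$, this is less than $m\bar m=nN$ whenever $k<d$.

If $E=E(X)$, the rewards can be recovered from the agents' vectors $x^i$ and $e^i$ by
$$r^i=(D^i)^{-1}e^i+(I-\gamma P^i)x^i. \tag{8}$$
A locally Lipschitz image in $\mathbb R^{nN}$ of a manifold of smaller dimension is null. Hence, for almost all rewards, (7) has no solution with $E=E(X)$ and $\operatorname{rank}X<d$.

**Nondegeneracy.** Use $b$ as the parameter. It is an invertible linear function of the rewards. Consider the open set of pairs $(\Pi,b)$ with $\operatorname{rank}X_\Pi=d$.

Adding to $b$ a matrix $\Delta$ with $\Pi\Delta=0$ leaves $X_\Pi$ unchanged and adds $\Delta X_\Pi^\top$ to $\xi$. Since $X_\Pi$ has rank $d$, these increments fill the tangent space. Now apply (T3). ∎

### B.3 Proof of Lemma 3.3

We use the original orientation, in which $E(X)=A(V-X)$.

If $N<n$, the defining conditions are $X=X\Pi$ and $E(X)\Pi=0$. They give $X=V\Pi$, which has rank $d$, and
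$$\xi=E(X)^\top X=(I-\Pi)G^\top\Pi .$$

If $N\ge n$, let $\Phi$ be an orthonormal basis of the range of $\Pi$, and put $A_\Phi=\Phi^\top A\Phi$. Then $X=\Phi A_\Phi^{-1}\Phi^\top AV$, which has rank $d$. Also $E(X)=SV$, where $S=A-A\Phi A_\Phi^{-1}\Phi^\top A$. This Schur complement satisfies $S\Pi=\Pi S=0$ and is invertible on $\ker\Pi$. With $T=VV^\top A^\top=V_0G^\top V_0^{-1}$, we get
$$\xi=S\,\big[(I-\Pi)T\Pi\big]\,\Phi A_\Phi^{-\top}\Phi^\top .$$

In both cases $\xi$ is obtained from the field $(I-\Pi)T\Pi$, with $T$ similar to $G^\top$, by a smooth invertible linear map on each tangent space. Such a map preserves zeros and their nondegeneracy.

The zeros of $(I-\Pi)T\Pi$ are the invariant subspaces of $T$. At a zero, $T$ is block triangular with diagonal blocks $T_{11}$ and $T_{22}$. The derivative of the field is $L\mapsto T_{22}L-LT_{11}$. It is invertible because the two blocks share no eigenvalue. ∎

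### B.4 Proof of Lemma 3.4

**(a)** Write $P^i=P_{\Omega_i}$ and $r^i=Oc_i$. Put $B=\sum_ic_ic_i^\top$ and $\sigma=w^\top\Lambda w=\rho u^2+\|x\|^2$. By (4), the heads are $y^i=c_i^\top w/\sigma$. Hence
$$F(w)=\sigma Bw-(w^\top Bw)\Lambda w-\sum_i(c_i^\top w)^2\,\Omega_iw. \tag{9}$$

Decompose $B$ as
$$B=\lambda\Lambda+\begin{pmatrix}0&a^\top\\ a&B'\end{pmatrix}.$$
The term $\lambda\Lambda$ cancels in (9). Let $\Xi(w)$ be the lower right block of $-\sum_i(c_i^\top w)^2\Omega_i$. Then
$$\begin{aligned}F_u&=\sigma\,a^\top x-\rho u\,(2u\,a^\top x+x^\top B'x),\\ F_x&=\sigma(ua+B'x)-(2u\,a^\top x+x^\top B'x)\,x+\Xi(w)x.\end{aligned}$$
This is (5) with $M=\rho B'$ and
$$K(w)=\Xi(w)+(B'xx^\top-xx^\top B')+2u(ax^\top-xa^\top). \tag{10}$$

**(b)** Absorb $u^2(M-M^\top)/2$ into $K$, so that $M$ is symmetric. Put $B'=M/\rho$ and define $\Xi$ by (10). We create two groups of agents.

*Agents that supply $\Xi$.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and put $c_{jl}=(\mathbf e_j+\mathbf e_l)/2$ for $j\le l$. The squares $(c_{jl}^\top w)^2$ form a basis of the quadratic forms, since
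$$w_j^2=(c_{jj}^\top w)^2,\qquad w_jw_l=2(c_{jl}^\top w)^2-\tfrac12w_j^2-\tfrac12w_l^2 .$$
After padding $\Xi$ with a zero first row and column, we can therefore write
$$-\kappa\,\Xi(w)=\sum_{j\le l}(c_{jl}^\top w)^2\,\Omega_{jl}$$
with skew-symmetric $\Omega_{jl}$. Choose a rational $\kappa$ so that $\|\Omega_{jl}\|\le\gamma/(2n)$ and all entries of $\kappa a$ and $\kappa B'$ lie in $[-1,1]$. This is possible within the stated bound on $1/\kappa$.

Create one agent with kernel $P_{\Omega_{jl}}$ and reward $Oc_{jl}$ for each pair $j\le l$. These rewards already span $\mathbb R^n$.

*Agents that correct $B$.* The symmetric matrix
$$B_1=\frac{2n}{\rho}\Lambda+\kappa\begin{pmatrix}0&a^\top\\ a&B'\end{pmatrix}-\sum_{j\le l}c_{jl}c_{jl}^\top$$
is diagonally dominant with nonnegative diagonal, because each of the last two terms has absolute row sums at most $n$. So $B_1$ is a sum of $O(n^2)$ terms $t\,vv^\top$, where $v=(\mathbf e_j\pm\mathbf e_l)/2$ and $t=O(n/\rho)$ is a nonnegative rational.

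Each such $t$ is a sum of polynomially many squares of rationals in $[0,1]$. Use ones for its integer part. Write its fractional part as $p/q=pq/q^2$, expand $pq$ in binary, and split each odd power of two into two equal squares.

Thus $B_1=\sum_\nu c_\nu c_\nu^\top$ for polynomially many rational vectors with $\|c_\nu\|\le1$. Create one agent with kernel $P_0$ and reward $Oc_\nu$ for each of them. The calculation in (a) now gives $F=\kappa C$. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 4.1

We use the orientation of Section 3.1. The following lemma will also cover control.

**Lemma C.1.** *Let $E:\mathbb R^{m\times\bar m}\to\mathbb R^{m\times\bar m}$ be continuous. Suppose that, for some $R>0$, $\langle X,E(X)\rangle<0$ whenever $\langle X,X\rangle=R^2$. If $\chi(m,d)>0$, then (7) has a solution with $E=E(X)$.*

*Proof.* Let
$$\mathcal B=\{(\Pi,X):\Pi\in\mathrm{Gr},\ \Pi X=X,\ \langle X,X\rangle\le R^2\}.$$
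This is a disc bundle over $\mathrm{Gr}$, so its Euler characteristic is $\chi(m,d)$. Its tangent vectors are the pairs $(\dot\Pi,\dot X)$ with $\dot\Pi$ tangent to $\mathrm{Gr}$ and $(I-\Pi)\dot X=\dot\Pi X$.

Put $L=(I-\Pi)E(X)X^\top$ and consider the field
$$\dot\Pi=L+L^\top,\qquad \dot X=LX+\Pi E(X).$$
It is tangent to $\mathcal B$, because $L=(I-\Pi)L\Pi$ and $L^\top X=0$. On the boundary, $\langle X,\dot X\rangle=\langle X,E(X)\rangle<0$, so the negative of the field points outward. By (T1) it has a zero.

At that zero, $L=0$ and $\Pi E(X)=0$. Hence $E(X)X^\top=L+\Pi E(X)X^\top=0$. ∎

**(a)** The quantity $\langle X,b-\mathcal AX\rangle$ is negative for all large $X$, so Lemma C.1 applies. A solution of (7) is an equilibrium. The columns of $X$ lie in the range of $\Pi$ and those of $E(X)$ lie in its kernel, which gives both rank bounds.

**(b)** By Lemmas 3.1 and 3.2, for almost all rewards the rank-$d$ equilibria correspond to all the zeros of $\xi$, and these zeros are nondegenerate. If $j$ of them have index $-1$, then by (T1) and (T2) exactly $\chi(m,d)+j$ have index $+1$.

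**(c)** Reversibility makes $\mathcal A$ self-adjoint. Put $f(\Pi)=\langle V-X_\Pi,\mathcal A(V-X_\Pi)\rangle$. Along a tangent vector $L$, differentiating $\Pi X_\Pi=X_\Pi$ gives $(I-\Pi)\dot X_\Pi=LX_\Pi$. Since $\Pi E(X_\Pi)=0$,
$$\dot f=-2\langle\dot X_\Pi,E(X_\Pi)\rangle=-2\langle LX_\Pi,E(X_\Pi)\rangle=-2\langle L,\xi(\Pi)\rangle .$$
So $\xi$ is a gradient field. By Lemma 3.2, $f$ is a Morse function for almost all rewards, and (T2) gives the bound. ∎

### C.2 Proof of Theorem 4.2

**A matrix with few real eigenvalues.** Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Let $Z\in\mathbb R^{m\times m}$ be block diagonal with blocks $J,2J,\dots,\lfloor m/2\rfloor J$, followed by a $1\times 1$ zero block if $m$ is odd.

If $m=n$ is even, so that $m\ge4$, also put $\operatorname{diag}(2,4)$ in block position $(1,2)$. This does not change the eigenvalues. The leading $4\times4$ block of $Z-Z^\top$ then has Pfaffian $2\cdot4-2\cdot4=0$.

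In every case $Z$ has distinct eigenvalues, at most one of which is real. Moreover, $Z-Z^\top$ is singular whenever $m=n$.

Put $G=I+\delta Z$ for a small $\delta>0$. The real invariant subspaces of $G^\top$ of dimension $d$ correspond to the sets of $d$ eigenvalues that are closed under conjugation. There are exactly $\chi(m,d)$ such sets.

**Realization by a Markov chain.** Let $\Sigma$ be the positive definite square root of $(G+G^\top)/2$. Then $G=\Sigma(I+\Omega')\Sigma$, where $\Omega'$ is skew-symmetric, $\|\Omega'\|=O(\delta)$, and $\Omega'$ is singular if $m=n$.

Choose $Q\in\mathbb R^{n\times m}$ with orthonormal columns and $Q^\top\mathbf e_1\in\ker\Omega'$. If $m<n$, take $Q^\top\mathbf e_1=0$. If $m=n$, use a unit vector in the kernel. Then $\Omega=Q\Omega'Q^\top$ has zero first row, and for small $\delta$ it defines a kernel $P_\Omega$ by (4).

Give this kernel to every agent, and put $V_0=\sqrt n\,O\Lambda^{-1/2}Q\Sigma$. Since $\Lambda^{-1/2}\Omega\Lambda^{-1/2}=\Omega$,
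$$V_0^\top AV_0=\Sigma Q^\top(I+\Omega)Q\Sigma=G .$$
Take as rewards the columns of $(I-\gamma P_\Omega)[V_0,0]$. By Lemma 3.3, $\xi$ has exactly $\chi(m,d)$ zeros, all nondegenerate and with $\operatorname{rank}X_\Pi=d$.

**Openness.** Near this instance, $\xi$ and $X_\Pi$ depend smoothly on all $N$ kernels and reward vectors. By the implicit function theorem, each zero persists uniquely in a small neighbourhood and keeps its rank. By compactness of $\mathrm{Gr}$, no zero appears elsewhere. Intersect the resulting open sets over $d$ and apply Lemma 3.1. ∎

### C.3 Proof of Corollary 4.3

The equivalence follows from Theorems 4.1(b) and 4.2.

Suppose that $N\ge n$, $n$ is even and $d$ is odd. On the open set of Section C.2, $\xi$ has no zero. A root with full-rank $\Phi$ would give a zero at the projector onto the column space of $\Phi$, so no such root exists.

Finally, $\Phi^\top\bar h(\Phi)=0$, so (3) conserves $\Phi^\top\Phi$. The limit of a convergent solution would therefore have full rank, and it would be a zero of $\bar h$. This is impossible. ∎

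### C.4 Proof of Theorem 4.5

We identify $\mathbb R^{2k}$ with $\mathbb C^k$ and write $\iota=\sqrt{-1}$. Multiplying a complex coordinate by $\iota q(w)$, for a real quadratic form $q$, is a valid skew-symmetric block of $K(w)$ in (5).

#### C.4.1 Deciding existence

We reduce from Subset Sum. Given positive integers $\alpha_1,\dots,\alpha_k$ and $t$, the task is to decide whether some subset of the $\alpha_j$ sums to $t$. By adding items equal to $t+1$, we may assume that $n=2k+4$ is a perfect square.

Section C.2, with $n=N=4$ and $d=1$, gives a standard instance on which $\bar h$ never vanishes. By Lemma 3.4(a), there is an admissible field $C'(u,x')$ on $\mathbb R^4$ whose only zero is the origin. Having no zero on the unit sphere is an open condition, so we may take its data $a',M',K'$ to be rational. They depend only on $\gamma$.

Let $x=(x',z)$ with $z\in\mathbb C^k$, and put $q_j(z)=t|z_j|^2-\alpha_j\|z\|^2$. Define an admissible field $C$ by
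$$a=(a',0),\qquad M=M'\oplus I,\qquad K=K'(u,x')\oplus\operatorname{diag}\big(\iota q_j(z)\big).$$
Its $z_j$-component is $(u^2+\iota q_j(z))z_j$.

Suppose that $C(w)=0$ and $w\ne0$. If $u\ne0$, then $z=0$ and hence $C'(u,x')=0$, which is impossible. So $u=0$. The $u$- and $x'$-components now give $a'^\top x'=0$ and $K'(0,x')x'=0$. Thus $C'(0,x')=0$, and so $x'=0$.

The nonzero zeros of $C$ are therefore exactly the points $(0,0,z)$ with $z\ne0$ and $q_j(z)z_j=0$ for all $j$. After scaling to $\|z\|^2=t$, this condition says that $|z_j|^2\in\{0,\alpha_j\}$ for every $j$. Such a $z$ exists if and only if some subset sums to $t$.

Apply Lemma 3.4(b). The rewards span $\mathbb R^n$, so the heads $y^i(\phi)$ are never all zero. The resulting instance has a rank-one equilibrium exactly when $C$ has a nonzero zero. ∎

#### C.4.2 Finding an approximate root

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance is a set of nodes and gates in which each node is the output of exactly one gate. The task is to assign a value in $\{0,1,\bot\}$ to every node so that all gates are satisfied.

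- A **NOR** gate has two inputs and one output. If both inputs are $0$, the output must be $1$. If some input is $1$, the output must be $0$.
- A **PURIFY** gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

**Step 1: From gates to cube roots.** Give each node $v$ two real variables $p_v$ and $p_{v'}$, and an affine form $g_v$.

- For the output of a NOR gate with inputs $v_1,v_2$, take $g_v=-1-p_{v_1}-p_{v_2}$.
- For the two outputs of a PURIFY gate with input $v_1$, take the forms $p_{v_1}+\frac12$ and $p_{v_1}-\frac12$.

Put $\ell_{v'}=g_v$ and $\ell_v=p_{v'}$. Add variables with $\ell_j=0$ until the number $k$ of variables makes $n=2k+1$ a perfect square. Then $\ell_j(p)=f_j+(Wp)_j$, where $|f_j|\le1$ and each row of $W$ has absolute sum at most $2$.

By uniform continuity of the real cube root, there is a rational constant $\tau\in(0,1/4)$ such that the conditions
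$$|p_j|\le2,\qquad \big|p_j-\ell_j(p)^{1/3}\big|\le(28\tau)^{1/3}\qquad\text{for all }j \tag{11}$$
imply $|p_v-g_v(p)^{1/9}|\le0.01$ for every node $v$.

Given such a $p$, assign $1$ to $v$ if $p_v\ge0.8$, assign $0$ if $p_v\le-0.8$, and assign $\bot$ otherwise. Since $|g_v|\le5$ and $5^{1/9}<1.2$, we have $|p_v|\le1.21$. Since $0.3^{1/9}>0.81$, node $v$ receives $1$ when $g_v\ge0.3$, and $0$ when $g_v\le-0.3$.

At a NOR gate, two inputs equal to $0$ give $g_v\ge0.6$, and an input equal to $1$ gives $g_v\le-0.59$. At a PURIFY gate, one of the two forms always has magnitude at least $1/2$. If $|p_{v_1}|\ge0.8$, both forms have the sign of $p_{v_1}$ and magnitude at least $0.3$. So every solution of (11) solves the circuit.

**Step 2: From cube roots to an admissible field.** Put $\eta=\tau\rho/k$, so that $k\eta^2/\rho\le\tau$. Write $x=z\in\mathbb C^k$. In (5), take
$$a=\iota\eta^3f/\rho,\qquad Mz=\iota\eta^2W\operatorname{Re}z,\qquad K=\operatorname{diag}(-\iota|z_j|^2).$$
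The $z_j$-component of the field is
$$C_j=\iota\Big[\eta^3u\big(u^2-\|z\|^2/\rho\big)f_j+\eta^2u^2(W\operatorname{Re}z)_j-|z_j|^2z_j\Big]. \tag{12}$$

Build the instance of Lemma 3.4(b), and set $\varepsilon=\kappa\tau\eta^3/(16Nn)$. This is inverse polynomial. If $\phi=Ow$ is an $\varepsilon$-root, then $w^\top\Lambda w\le4$, so
$$\|w\|\ge1,\qquad |C_j|\le\tau\eta^3\quad\text{for all }j. \tag{13}$$

**Step 3: Excluding spurious roots.** Let $R=\max_j|z_j|$, and suppose that $R>2\eta|u|$. At a maximizing index, (12) gives
$$|C_j|\ge R^3\Big(1-\frac18-\frac\tau2-\frac12\Big)\ge\frac{R^3}4 .$$
Also $1\le u^2+kR^2\le R^2/\eta^2$, so $R\ge\eta$. Then $|C_j|\ge\eta^3/4$, which contradicts (13).

Hence $R\le2\eta|u|$. It follows that $1\le u^2(1+4k\eta^2)\le2u^2$, and so $|u|^3>1/3$.

**Step 4: Decoding.** Put $\zeta=z/(\eta u)$ and $p=\operatorname{Re}\zeta$, so that $|\zeta_j|\le2$. Dividing (12) by $\eta^3u^3$ gives
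$$\big||\zeta_j|^2\zeta_j-\ell_j(p)\big|\le3\tau+4k\eta^2/\rho\le7\tau .$$
For any plane vectors $\zeta$ and $\zeta'$,
$$\big\langle|\zeta|^2\zeta-|\zeta'|^2\zeta',\,\zeta-\zeta'\big\rangle=\tfrac12\big(|\zeta|^2+|\zeta'|^2\big)|\zeta-\zeta'|^2+\tfrac12\big(|\zeta|^2-|\zeta'|^2\big)^2\ge\tfrac14|\zeta-\zeta'|^4 .$$
Apply this to $\zeta_j$ and the real number $\ell_j(p)^{1/3}$. By Cauchy–Schwarz, $|\zeta_j-\ell_j(p)^{1/3}|^3\le28\tau$.

Taking real parts gives (11). The vector $p$ is computable from $\phi$ in polynomial time, and Step 1 turns it into a solution of the circuit. ∎

### C.5 Proof of Theorem 5.1

The policies whose action probabilities are all at least $p_0$ form a compact set. On this set the stationary distributions are smooth in the policy and bounded below by some $\mu_0>0$. So (6) is continuous in $X$. Applying (1) to each policy gives
$$(x^i)^\top e^i\le\|r^i\|\,\|x^i\|-(1-\gamma)\mu_0\|x^i\|^2 .$$
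Thus $\langle X,E(X)\rangle<0$ for all large $X$. Lemma C.1 provides a solution of (7), which is an equilibrium with both rank bounds.

Formula (8) still recovers the rewards, with $D^i_{\Gamma(x^i)}$ and $P^i_{\Gamma(x^i)}$ in place of $D^i$ and $P^i$. It is locally Lipschitz in $(X,E)$. The dimension count of Section B.2 therefore shows that, for almost all rewards, every solution of (7) with $E=E(X)$ has $\operatorname{rank}X=d$. ∎
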